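# Block-$k$ Stationary Points from a Nearly Linear Number of Working Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary and sparse optimization are NP-hard, so local methods are judged by the stationary points they reach. The hybrid method of Yuan, Shen and Zheng seeks points that no change of $k$ coordinates can improve. Its convergence theorem bounds how often the solution changes, but one change can take $\binom nk$ iterations. We propose a parameter-free rule for drawing working sets. For every convex quadratic objective with smoothness constant $L$, however dense, it replaces $\binom nk$ by $2n(11L/\eta)^{2(k-1)}$, where $\eta$ is a slack in the proximal parameter. For binary problems and fixed $k$, the resulting bound is optimal up to a constant among all sampling distributions determined by the Hessian. An adaptive version does better. For binary problems with fixed $k$ and fixed relative slack, it stops after $O(n\log^3 n)$ working sets in total, where uniform sampling can need order $n^{k+1}$. Finally, we show that smoothness and convexity alone do not permit such bounds.

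## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^n}F(x)\triangleq f(x)+h(x).\tag{1}$$
Here $f$ is convex with $L$-Lipschitz gradient, and $h(x)=\sum_ih_i(x_i)$ is one of
$$h_{\rm binary}\triangleq I_{\{-1,1\}^n},\qquad h_{\rm sparse}\triangleq\lambda\|\cdot\|_0+I_{[-\rho,\rho]^n},$$
where $I$ denotes an indicator function and $0<\lambda,\rho<\infty$. For a feasible initial point $x^0$ we write $\Delta\triangleq F(x^0)-\min F$. Four lines of earlier work are relevant.

**Hybrid Method.** Yuan, Shen and Zheng (2017, 2020) draw $k$ coordinates uniformly and minimize $F$ globally over them, with a proximal term of weight $\theta$. Their main theorem (2017, Theorem 1) asserts convergence in expectation to a block-$k$ stationary point. It also bounds the expected number of changes, by $n\Delta/(2k\theta)$ in the binary case. It does not control the waiting time between changes. Yuan (2021) gives a rate for a stationarity measure averaged over all $\binom nk$ blocks, which discounts a single improving block by that factor.

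**Coordinate and Swap Methods.** Beck and Eldar (2013) introduced coordinate-wise optimality for sparse problems. Hazimeh and Mazumder (2020) search larger swap neighborhoods by integer programming. Kimiaei, Shabani and Breuß (2026) prove almost sure stationarity with respect to a single support exchange.

**Parameterized Local Search.** When few variables interact, it suffices to examine connected sets (Chicano, Whitley and Sutton, 2014). Garvardt et al. (2024) search the $k$-flip neighborhood of Max-Cut in time linear in $n$ and exponential in $k$, with a base proportional to the maximum degree. For dense problems this is again of order $n^k$ or more. For sparse PCA, Iakovidis and Pensia (2026) obtain fixed-parameter guarantees by thresholding correlations.

**Nonuniform Block Sampling.** Volume sampling uses the curvature matrix to choose blocks (Rodomanov and Kropotov, 2019). Its analysis concerns convex problems.

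We make three contributions.

**(i)** We give a *response strategy* for choosing the working set (Section 2).

**(ii)** We strengthen the convergence theorem of the hybrid method to an iteration bound that is linear in $n$ and controls the best of all blocks (Theorem 1). We then make the dependence on $n$ and $\Delta$ additive (Theorem 2). To our knowledge, these are the first such bounds for dense problems in which the exponent of $n$ does not grow with $k$.

**(iii)** We prove lower bounds (Section 5 and the appendix).

The table gives the worst-case number of working sets needed to reach a $(\tau,k)$-stationary point (Definition 1) of a binary quadratic problem. Here $k$ and $L/\tau\ge 8k$ are fixed, and $\Delta\le Ln/2$.

| Strategy | Working sets |
|---|---|
| Uniform, as in Yuan et al. | $\Theta(n^{k+1})$ |
| Response (Theorems 1 and 3) | $\Theta(n^2)$ |
| Response with an active list (Theorem 2) | $O(n\log^3n)$ |

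## 2 Proposed Algorithm

Let $2\le k\le n$. For a vector $u$, let $u_T$ be $u$ with its entries outside $T$ set to zero. The *gain* of a step $d$ at a feasible point $x$ is
$$\Gamma_\tau(x,d)\triangleq F(x)-F(x+d)-\tfrac\tau2\|d\|^2 .$$
Given a working set $B$, the subproblem of the hybrid method is
$$\max\{\Gamma_\theta(x,d):\operatorname{supp}d\subseteq B\}.\tag{2}$$
We keep this subproblem and change the choice of $B$.

**• The Interaction Matrix.** Our strategy uses the following information about $f$.

**Assumption 1.** A real symmetric matrix $A$ with spectral norm $\|A\|\le\Lambda/2$ is known, and one of the following holds:

- (a) $f$ is quadratic and $A$ agrees with its Hessian off the diagonal;
- (b) $f\in C^2$ and $|\partial_i\partial_jf(x)|\le A_{ij}$ for all $x$ and all $i\ne j$.

Every convex quadratic with Hessian $Q$ satisfies (a) with $A=Q-\frac L2I$ and $\Lambda=L$. Logistic regression with data matrix $X$ satisfies (b) with $A=\frac14|X|^T|X|$, where absolute values are entrywise. If no such matrix is known, we run the method with $A=0$.

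**• Growing a Working Set.** The procedure $\mathrm{Grow}(i)$ draws $g\in\mathbb C^n$ with independent standard complex Gaussian entries and sets $T=\{i\}$. Keeping $g$ fixed, it then adds coordinates one at a time until $|T|=k$. It chooses $j\notin T$ with probability
$$\frac{|(Ag_T)_j|^2}{\sum_{l\notin T}|(Ag_T)_l|^2},\tag{3}$$
or uniformly if the denominator vanishes. For a quadratic, $(Ag_T)_j$ is the response of $\nabla_jf$ to a random perturbation of the coordinates already chosen. One call costs $O(nk)$ operations. The procedure resembles cluster growth in spin systems (Wolff, 1989).

> **Algorithm 1: Hybrid method with the response strategy**
>
> Input: $k$, $\theta\ge0$ and a feasible $x^0$. For $t=0,1,\dots$:
>
> (S1) With probability $1/2$, let $B$ be a uniform $k$-subset. Otherwise let $B=\mathrm{Grow}(i)$ for a uniform index $i$.
>
> (S2) Let $d^t$ solve (2) at $x^t$, and set $x^{t+1}=x^t+d^t$.

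**• Keeping an Active List.** For quadratic $f$, a coordinate needs another look only after its value changes or its partial derivative drifts. This is a quantitative form of the "don't look" heuristic of Bentley (1992).

> **Algorithm 2: Response strategy with an active list**
>
> Input: $k,\theta,\epsilon,\gamma,R$ and $x=x^0$. Set $W=\{1,\dots,n\}$ and $c=\nabla f(x)$. While $W\neq\emptyset$, perform one round:
>
> (S1) Take any $i\in W$ and draw $R$ independent sets by $\mathrm{Grow}(i)$.
>
> (S2) Solve (2) on each set, and let $d$ be the step of largest gain.
>
> (S3) If $\Gamma_\theta(x,d)\le\epsilon/(2k)$, delete $i$ from $W$. Otherwise set $x\leftarrow x+d$, and for every $j$ with $d_j\ne0$ or $|\nabla_jf(x)-c_j|>\gamma$, insert $j$ into $W$ and reset $c_j=\nabla_jf(x)$.

## 3 Optimality Analysis

This section defines the optimality condition and reduces it to a special family of blocks.

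**Definition 1 (Proximal Block-$k$ Stationary Point).** For $\tau\ge0$, let
$$G_\tau(x)\triangleq\max_{\|d\|_0\le k}\Gamma_\tau(x,d)\ge0 .$$
A feasible point $x$ is *$(\tau,k)$-stationary* if $G_\tau(x)=0$.

**Remarks.** The case $\tau=0$ is the block-$k$ stationarity of Yuan et al. For $\theta>0$, their method can guarantee only $\tau=\theta$, so part (ii) of their theorem needs this correction. For example, take $h_{\rm binary}$, $f(x)=\frac\theta2\sum_ix_i$ and $x^0=\mathbf 1$. Each flip lowers $F$ by $\theta$ but has proximal cost $2\theta$, so the iterate never moves.

If $h=h_{\rm binary}$, $f$ is integer-valued on the cube and $\tau<1/(2k)$, the two notions coincide, because $\frac\tau2\|d\|^2<1$ for every feasible step on $k$ coordinates.

**Definition 2 (Cohesive Set).** A set $S$ with $1\le|S|\le k$ is *$\eta$-cohesive* if some real unit vector $v$ supported in $S$ satisfies
$$\|(Av_T)_{S\setminus T}\|\ge\frac{\eta}{2k}\min(|T|,|S\setminus T|)\qquad\text{for all }T\subseteq S.\tag{4}$$

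**Remarks.** Cohesion does not depend on the current point, and singletons are cohesive. The next result is in the spirit of expander decompositions (Kannan, Vempala and Vetta, 2004).

**Proposition 1 (Decomposition of a Step).** *Let Assumption 1 hold, $\tau\ge0$ and $\eta>0$. Suppose that $x$ and $x+d$ are feasible and $\|d\|_0\le k$. Then $\operatorname{supp}d$ has a partition into $\eta$-cohesive sets $S_1,\dots,S_r$ with*
$$\sum_l\Gamma_\tau(x,d_{S_l})\ge\Gamma_{\tau+\eta}(x,d).$$

*Proof.* For $S\subseteq\operatorname{supp}d$, put $\psi(S)\triangleq\Gamma_{\tau+\eta|S|/k}(x,d_S)$. This is finite because $h$ is separable. Choose a partition maximizing $\sum_l\psi(S_l)$. Then
$$\sum_l\Gamma_\tau(x,d_{S_l})\ge\sum_l\psi(S_l)\ge\psi(\operatorname{supp}d)\ge\Gamma_{\tau+\eta}(x,d).$$

It remains to prove cohesion. Split a part $S$ into nonempty sets $T$ and $U$, and define
$$\begin{aligned}E&\triangleq f(x+d_S)-f(x+d_T)-f(x+d_U)+f(x)\\&=\int_0^1\!\!\int_0^1d_U^T\,\nabla^2f(x+a\,d_T+b\,d_U)\,d_T\;\mathrm da\,\mathrm db .\end{aligned}$$
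In $\psi(S)-\psi(T)-\psi(U)$, the terms involving $h$ and $\tau$ cancel. Maximality therefore gives
$$0\le\psi(S)-\psi(T)-\psi(U)=-E-\frac\eta{2k}\left(|U|\,\|d_T\|^2+|T|\,\|d_U\|^2\right).$$
Hence $|E|\ge\frac\eta{2k}\min(|T|,|U|)\|d_S\|^2$.

Let $v=d_S/\|d_S\|$ in case (a) of Assumption 1, and $v=|d_S|/\|d_S\|$ in case (b). This vector does not depend on the split. The integral formula gives
$$|E|\le\|d_S\|^2\,|v_U^TAv_T|\le\|d_S\|^2\,\|(Av_T)_U\|,$$
and (4) follows. ∎

**A Running Example.** Take $h_{\rm sparse}$ with $\lambda=1/4$ and $\rho=1$. Let $\theta<1/2$, $x^0=0$ and
$$f(x)=\tfrac12\sum_{l\le k}(x_l-1)^2+2k^3\sum_{l<k}(x_l-x_{l+1})^2+\tfrac12\sum_{l>k}x_l^2 .$$
Setting the first $k$ coordinates to one has gain $k/4-\theta k/2>0$. Suppose instead that one of them is zero, and let $a=\max_{l\le k}|x_l|$. The Cauchy–Schwarz inequality gives $\sum_{l<k}(x_l-x_{l+1})^2\ge a^2/k$, so
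$$f(0)-f(x)\le ka-2k^2a^2\le1/8<\lambda .$$
Thus only the block $\{1,\dots,k\}$ moves the iterate.

Uniform sampling waits $\binom nk$ iterations on average, although $L$ and $\Delta$ do not depend on $n$. The rates polynomial in $n/k$ stated by Yuan et al. (2017, appendix; 2020) do not account for this wait. By contrast, $\mathrm{Grow}(i)$ returns the block almost surely for every $i\le k$.

## 4 Convergence Analysis

We first show that the response strategy finds every cohesive set with a probability independent of $n$. For $0<\eta\le\Lambda$, put
$$\kappa\triangleq(11\Lambda/\eta)^{2(k-1)} .$$
We use a classical reproducing-kernel inequality (Bargmann, 1961), whose proof we include.

**Lemma 1.** *Let $P$ be a homogeneous polynomial of degree $q$ on $\mathbb C^m$, let $g$ be a standard complex Gaussian vector, and let $\|v\|=1$. Then*
$$\mathbb E\frac{|P(g)|^2}{\|g\|^{2q}}\ge\binom{m+q-1}{q}^{-1}|P(v)|^2 .$$

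*Proof.* Write $P(z)=\sum_{|\alpha|=q}c_\alpha z^\alpha$. The monomials are orthogonal, so $\mathbb E|P(g)|^2=\sum_\alpha|c_\alpha|^2\alpha!$. By the Cauchy–Schwarz inequality and the multinomial theorem,
$$|P(v)|^2\le\mathbb E|P(g)|^2\sum_{|\alpha|=q}\frac{|v^\alpha|^2}{\alpha!}=\frac{\mathbb E|P(g)|^2}{q!}.$$
The norm and direction of $g$ are independent, and $\mathbb E\|g\|^{2q}=(m+q-1)!/(m-1)!$. The claim follows by homogeneity. ∎

**Lemma 2 (Sampling a Cohesive Set).** *Let Assumption 1 hold and $0<\eta\le\Lambda$. If $S$ is $\eta$-cohesive and $i\in S$, then the first $|S|$ coordinates of $\mathrm{Grow}(i)$ form $S$ with probability at least $1/\kappa$.*

*Proof.* Let $m=|S|$ and $q=m-1$. We may assume $q\ge1$. For an ordering $\pi=(j_1,\dots,j_m)$ of $S$ with $j_1=i$, put $T_l=\{j_1,\dots,j_l\}$ and
$$P_\pi(z)\triangleq\prod_{l=1}^{q}(Az_{T_l})_{j_{l+1}} .$$
This polynomial is homogeneous of degree $q$ in the $m$ variables indexed by $S$.

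Along $\pi$, each denominator in (3) is at most $\|Ag_{T_l}\|^2\le\Lambda^2\|g_S\|^2/4$. Given $g$, the procedure therefore starts with $\pi$ with probability at least
$$(4/\Lambda^2)^q\,|P_\pi(g)|^2/\|g_S\|^{2q}.$$
This also holds if a denominator vanishes, since then $P_\pi(g)=0$. Apply Lemma 1 with the vector $v$ of Definition 2. Since $\binom{2q}q\le4^q$, the unconditional probability is at least $\Lambda^{-2q}|P_\pi(v)|^2$.

We now sum over $\pi$, first over $j_m$, then over $j_{m-1}$, and so on. For fixed $T_l$, the sum of $|(Av_{T_l})_{j_{l+1}}|^2$ over $j_{l+1}$ is $\|(Av_{T_l})_{S\setminus T_l}\|^2$. Condition (4) bounds it below by a quantity depending only on $l$. Hence
$$\sum_\pi|P_\pi(v)|^2\ge\prod_{l=1}^q\left(\frac{\eta\min(l,m-l)}{2k}\right)^2 .$$
Moreover, $\prod_l\min(l,m-l)=\lfloor q/2\rfloor!\,\lceil q/2\rceil!\ge q!/2^q$. The probability of the event is thus at least
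$$\left[\Big(\frac{\eta}{4\Lambda}\Big)^q\frac{q!}{k^q}\right]^2 .$$
This expression decreases in $q$ for $q\le k-1$. The lemma follows from $(k-1)!/k^{k-1}\ge e^{-(k-1)}$ and $4e<11$. ∎

**Theorem 1 (Global Convergence and Iteration Complexity).** *Let $x^t$ be generated by Algorithm 1. Let $(\tau,K)$ be either*

- *$\big(\theta,\,2\binom nk\big)$, with no further assumption on $f$; or*
- *$(\theta+\eta,\,2n\kappa)$, for any $0<\eta\le\Lambda$, under Assumption 1.*

***(i)*** *We have $F(x^{t+1})\le F(x^t)-\frac\theta2\|x^{t+1}-x^t\|^2$ and*
$$\sum_{t=0}^\infty\mathbb E\,G_\tau(x^t)\le K\Delta .\tag{5}$$
*Hence, for $\epsilon>0$, the expected number of iterations with $G_\tau(x^t)>\epsilon$ is at most $K\Delta/\epsilon$.*

***(ii)*** *Almost surely, every limit point is $(\theta,k)$-stationary. For $\theta=0$ it is therefore block-$k$ stationary.*

***(iii)*** *Let $h=h_{\rm binary}$ and $\theta>0$. On every run the solution changes at most $\Delta/(2\theta)$ times. The expected number of iterations at which $x^t$ is not $(\tau,k)$-stationary is at most $K\Delta/(2\theta)$.*

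***(iv)*** *Let $h=h_{\rm sparse}$ and $\theta>0$. Let $\delta$ be the minimum of $\rho$, $\sqrt{2\lambda/(L+\theta)}$ and the nonzero values $|x^0_i|$. All nonzero entries of all iterates have magnitude at least $\delta$, and on every run the support changes at most $2\Delta/(\theta\delta^2)$ times. If $f$ is strictly convex, $x^t$ converges almost surely.*

*Proof.* **(i)** The zero step is admissible in (2), which gives the first inequality. Let $V_t\ge0$ be the optimal value of (2) at iteration $t$. Then $V_t\le F(x^t)-F(x^{t+1})$, so $\sum_tV_t\le\Delta$. We claim that
$$\mathbb E[V_t\mid x^t]\ge\frac{G_\tau(x^t)}K,\qquad\text{and}\qquad\Pr(V_t>0\mid x^t)\ge\frac1K\ \text{ if }G_\tau(x^t)>0 .\tag{6}$$
Let $d$ attain $G_\tau(x^t)$. For the first choice of $(\tau,K)$, the uniform draw makes $B$ contain $\operatorname{supp}d$ with probability at least $1/K$, and (6) follows.

For the second choice, Proposition 1 gives disjoint cohesive sets $S_l$ whose gains $a_l\triangleq\Gamma_\theta(x^t,d_{S_l})$ sum to at least $G_\tau(x^t)$. Let $\mathcal E_l$ be the event that $\mathrm{Grow}$ is called and its first $|S_l|$ coordinates form $S_l$. These events are disjoint, because the starting index lies in at most one $S_l$. By Lemma 2, each has probability at least $1/(2n\kappa)$. On $\mathcal E_l$ we have $V_t\ge\max(a_l,0)$. This proves (6), and summing over $t$ proves (5).

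**(ii)** By (5) with the first choice, $G_\theta(x^t)\to0$ almost surely. Fix such a run and let $x^t\to\bar x$ along a subsequence. Take any $d$ whose support $S$ has size at most $k$ and for which $\bar x+d$ is feasible.

The steps $u^t\triangleq(\bar x+d-x^t)_S$ converge to $d$ along the subsequence. The terms involving $h$ in $\Gamma_\theta(x^t,u^t)$ are
$$\sum_{i\in S}\big[h_i(x_i^t)-h_i(\bar x_i+d_i)\big].$$
Since $f$ is continuous and each $h_i$ is lower semicontinuous,
$$\Gamma_\theta(\bar x,d)\le\liminf\Gamma_\theta(x^t,u^t)\le\lim G_\theta(x^t)=0 .$$

**(iii)** A change has squared length at least $4$, so it lowers $F$ by at least $2\theta$. This bounds the number of changes. Since $V_t>0$ forces a change, (6) gives
$$\frac1K\sum_t\Pr\big(G_\tau(x^t)>0\big)\le\sum_t\Pr(V_t>0)\le\frac\Delta{2\theta}.$$

**(iv)** The bound on the entries is that of Yuan et al., and we recall its proof. Let $i\in B$ and $z=x_i^{t+1}$ with $0<|z|<\rho$. Put
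$$\phi(a)=f\big(x^{t+1}+(a-z)e_i\big)+\tfrac\theta2(a-x_i^t)^2 .$$
Optimality in (2) gives $\phi'(z)=0$ and $\phi(z)+\lambda\le\phi(0)$. Smoothness gives $\phi(0)\le\phi(z)+(L+\theta)z^2/2$. Thus $|z|\ge\delta$, and the bound on all entries follows by induction. Each change of support therefore lowers $F$ by at least $\theta\delta^2/2$.

The support is eventually a fixed set $Z$, and every limit point $\bar x$ has support $Z$. Apply (ii) to small changes of one coordinate in $Z$. This gives the first-order conditions for minimizing $f$ over the box $\{x\in[-\rho,\rho]^n:\operatorname{supp}x\subseteq Z\}$. If $f$ is strictly convex, only one point satisfies them, so the bounded sequence converges. ∎

**Remarks.** The algorithm does not use $\eta$, so one run satisfies the bounds for all $\eta$ at once. The counts of changes in (iii) and (iv) are those of Yuan et al. without the factor $n/k$. The main improvement is the value $K=2n\kappa$.

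The product $n\Delta$ is unavoidable for a fixed sampling distribution (Theorem 3). The active list replaces it by a sum.

**Theorem 2 (Additive Complexity).** *Let $f$ be a convex quadratic, so that $\Lambda=L$. Let $\theta>0$, $0<\eta\le L$ and $0<\beta<1$. Let $\bar\Delta>0$ be an upper bound on $\Delta$, and set*

- *for $h_{\rm binary}$: $\rho=1$, $\epsilon=0$, $\gamma=\eta/2$, $M=\lceil\bar\Delta/(2\theta)\rceil$;*
- *for $h_{\rm sparse}$: any $\epsilon>0$, $\gamma=\sqrt{\epsilon\eta}/(2k)$, $M=\lceil2k\bar\Delta/\epsilon\rceil$.*

*Define*
$$N\triangleq n+(k+1)M+8kM\Big(\frac{\rho L\log_2(2M)}\gamma\Big)^2,\qquad R\triangleq\lceil\kappa\ln(N/\beta)\rceil .$$
*Then Algorithm 2 always stops after at most $NR$ working sets. With probability at least $1-\beta$, its output $\bar x$ satisfies $G_{\theta+2\eta}(\bar x)\le\epsilon$.*

*Proof.* *Number of rounds.* Each move lowers $F$ by at least $2\theta$ in the binary case and at least $\epsilon/(2k)$ in the sparse case. So there are $M'\le M$ moves. Denote the successive points by $z^0,\dots,z^{M'}$.

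Every other round deletes an index, so the number of such rounds is at most $n$ plus the number of insertions. At most $kM$ insertions are due to $d_j\ne0$. We count the remaining insertions by the dyadic argument of the Rademacher–Menshov inequality.

Let $Q$ be the Hessian. For an integer interval $I=[a,b]\subseteq[0,M']$, put $w^I\triangleq Q(z^b-z^a)$. The points $z^a$ and $z^b$ differ in at most $k(b-a)$ entries, each by at most $2\rho$. Hence
$$\|w^I\|^2\le4k\rho^2L^2(b-a).\tag{7}$$
Each remaining insertion of $j$ gives an interval $I$ with $|w^I_j|>\gamma$, beginning when $c_j$ was last set. For fixed $j$ these intervals do not overlap.

There are at most $\ell\triangleq\log_2(2M)$ dyadic lengths. Each $I$ splits into dyadic intervals $I'$, at most two of each length. The Cauchy–Schwarz inequality gives $\gamma^2<2\ell\sum_{I'}(w_j^{I'})^2$. No pair $(j,I')$ is used twice, so by (7) the number of these insertions is at most
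$$\frac{2\ell}{\gamma^2}\sum_{\text{dyadic }I'\subseteq[0,M']}\|w^{I'}\|^2\le\frac{2\ell}{\gamma^2}\cdot\ell\cdot4k\rho^2L^2M .$$
Thus there are at most $N$ rounds.

*Correctness.* Call a round *unlucky* if it deletes $i$ although some $\eta$-cohesive set containing $i$ supports a step $d$ with $\Gamma_\theta(x,d)>\epsilon/(2k)$. By Lemma 2, a round is unlucky with conditional probability at most $(1-1/\kappa)^R\le\beta/N$. So with probability at least $1-\beta$ no round is unlucky.

Suppose that $G_{\theta+2\eta}(\bar x)>\epsilon$. By Proposition 1, there are an $\eta$-cohesive set $S$ and a step $d$ supported on $S$ with $\Gamma_{\theta+\eta}(\bar x,d)>\epsilon/k$.

Consider the last round that deletes an index of $S$, and let $x$ be the point in that round. Since $W$ ends empty, no index of $S$ is inserted later. Therefore $x_S=\bar x_S$, and $c_S$ is not reset later. The inequality $\|\nabla f-c\|_\infty\le\gamma$ holds at the current point after every round, so $|\nabla_jf(x)-\nabla_jf(\bar x)|\le2\gamma$ for $j\in S$. As $f$ is quadratic and $h$ is separable,
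$$\begin{aligned}\Gamma_\theta(x,d)-\Gamma_{\theta+\eta}(\bar x,d)&=\langle\nabla f(\bar x)-\nabla f(x),d\rangle+\tfrac\eta2\|d\|^2\\&\ge\sum_{j\in S}\big(\tfrac\eta2d_j^2-2\gamma|d_j|\big).\end{aligned}$$
In the binary case every summand is zero. In the sparse case every summand is at least $-2\gamma^2/\eta=-\epsilon/(2k^2)$. In both cases $\Gamma_\theta(x,d)>\epsilon/(2k)$, so that round was unlucky. ∎

**Corollary 1 (Binary Quadratic Problems).** *Let $f$ be a convex quadratic, $h=h_{\rm binary}$ and $0<\tau\le L$. Given any feasible $x^0$, a $(\tau,k)$-stationary point $\bar x$ with $F(\bar x)\le F(x^0)$ can be found with probability at least $1-\beta$ using*
$$O\Big(kn\,(33L/\tau)^{2k+1}\log^3\frac{nL}{\tau\beta}\Big)$$
*working sets.*

*Proof.* Let $z$ minimize $\langle\nabla f(0),\cdot\rangle$ over the cube. Smoothness and convexity give
$$F(z)\le f(0)+\langle\nabla f(0),z\rangle+Ln/2\le\min F+Ln/2 .$$
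Start from the better of $z$ and $x^0$. Apply Theorem 2 with $\bar\Delta=Ln/2$ and $\theta=\eta=\tau/3$. ∎

**Remarks.** Here each working set costs $O(nk+2^kk^2)$ operations. For fixed $k$, $L/\tau$ and $\beta$, the total time is $O(n^2\log^3n)$, which is nearly linear in the size of a dense Hessian.

## 5 Additional Discussions

This section shows that the assumption on $f$ and the exponential dependence on $k$ are both needed.

### 5.1 When only smoothness and convexity are known

**Proposition 2.** *For every $\tau>0$ there is a distribution over convex functions with $L=112k\tau$ having the following property for $h_{\rm binary}$. An algorithm making $q$ value and gradient queries outputs a $(\tau,k)$-stationary point with probability at most $(q+1)/\binom nk$.*

*Proof.* Let $S$ be a uniform $k$-subset, and let $x^S$ equal $1$ on $S$ and $-1$ elsewhere. Put $\varphi(y)=\max(1-\|y\|^2,0)^2$ and
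$$f_S(x)=28k\tau\|x\|^2+2\tau\sum_ix_i-7k\tau\,\varphi(x-x^S).$$
The gradient of $\varphi$ is $8$-Lipschitz, so $f_S$ is convex with $L=112k\tau$.

On the cube, $f_S$ is a constant plus $4\tau$ times the number of positive entries, reduced by $7k\tau$ at $x^S$. The step from $-\mathbf 1$ to $x^S$ has gain $k\tau$. At any vertex other than these two, flipping a positive entry has gain at least $2\tau$. Thus only $x^S$ is stationary.

The open unit balls around the points $x^S$ are disjoint, and the last term of $f_S$ and its gradient vanish outside the ball of $S$. Fix the algorithm's randomness and run it with that term omitted. Its queries and output meet at most $q+1$ balls. For every other $S$, the run on $f_S$ is identical and fails. ∎

### 5.2 Limits on computational efficiency

Under the Exponential Time Hypothesis (ETH), $k$-Clique cannot be solved in time $a(k)n^{o(k)}$ for any computable function $a$ (Chen et al., 2006). Garvardt et al. prove a bound of this kind for testing a given solution. A direct reduction gives one for finding a stationary point.

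**Proposition 3.** *Under ETH, no deterministic algorithm finds a $(\tau,k)$-stationary point of every convex binary quadratic problem in time $a(k)(nL/\tau)^{o(k)}$.*

*Proof.* Given a graph on $n$ vertices, identify $x$ with $T=\{i:x_i=1\}$. Let $e(T)$ and $\bar e(T)$ count the edges and non-edges inside $T$. Take $\tau=1/4$ and
$$F=(2k-3)|T|-4e(T)+4n\,\bar e(T).$$
Adding a multiple of $\|x\|^2-n$ makes this quadratic convex with $L=O(n^2)$. Each flip has proximal cost $1/2$.

Removing a vertex with a non-neighbor in $T$ lowers $F$ by more than $1$, so stationary sets are cliques. A clique of size $m$ has value $m(2k-1-2m)$. If $0<m<k$, this is at least $m$, and the step to $\emptyset$ has positive gain. If a $k$-clique exists, the step from $\emptyset$ to it has gain $k/2$. Hence a stationary set is nonempty exactly when the graph has a $k$-clique. ∎

## 6 Conclusions

Choosing working sets by gradient response makes the iteration complexity of the hybrid method linear in $n$ for every $k$. An active list then makes the dependence on the dimension and the initial gap additive.

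The results have three limitations. They improve on $\binom nk$ only when $n$ is large compared with $k(L/\eta)^2$. Proposition 1 uses separability, so the new rates do not cover the cardinality-constrained variants of (1). The results are theoretical, and we report no experiments.

## Appendix: Tightness of the Rate for Binary Optimization

For convex quadratics, Theorem 1(iii) with $\theta=\eta=\tau/2$ bounds the expected number of iterations by
$$\frac{2n\Delta}{\tau}\Big(\frac{22L}\tau\Big)^{2(k-1)}.$$
The following result matches this up to a factor depending only on $k$.

**Theorem 3 (Lower Bound for Fixed Sampling Distributions).** *Let $\tau>0$, let $J,r\ge1$ be integers, and let $D$ be a power of two. Put $n=rJkD$ and $L=8k\tau\sqrt D$. There is a matrix $0\preceq Q\preceq LI$ with the following property.*

*For every distribution $\mu$ on $k$-subsets, there are $p$ and $x^0$ such that the binary problem with $f(x)=\frac12x^TQx+p^Tx$ has $\Delta=3k\tau J$. On this problem, the hybrid method with any $\theta\ge0$ and independent working sets drawn from $\mu$ needs, in expectation, at least*
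$$\frac{n\Delta}{3k^2\tau}\Big(\frac{L}{8k\tau}\Big)^{2(k-1)}$$
*iterations to reach a $(\tau,k)$-stationary point. For uniform $\mu$ it needs at least $\binom nk\Delta/(3k\tau)$.*

*Proof.* *The matrix.* Arrange the coordinates in $r$ chains, each with $Jk$ layers of size $D$. Let $H$ be a $D\times D$ Hadamard matrix. Put the block $-2k\tau H$ between consecutive layers of a chain, and its transpose in the symmetric position. Put $L/2$ on the diagonal and zero elsewhere. The off-diagonal part has norm at most $4k\tau\sqrt D=L/2$, so $0\preceq Q\preceq LI$.

*The hidden blocks.* Divide each chain into $J$ groups of $k$ consecutive layers. A *transversal* of a group contains one coordinate from each of its layers. Choose a chain whose transversals have total $\mu$-mass at most $1/r$, and let $\mu_j$ be the mass of the transversals of its $j$th group. Select in that group a transversal $S_j$ with $\mu(S_j)\le\mu_j/D^k$. List all selected coordinates in layer order as $i_1,\dots,i_{Jk}$.

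*The linear term.* Choose signs $\sigma_l$ successively so that $\sigma_l\sigma_{l+1}Q_{i_li_{l+1}}=-2k\tau$. Consider the face of the cube on which all unselected coordinates equal $1$, and write $x_{i_l}=\sigma_l(1-2y_l)$ with $y_l\in\{0,1\}$. On this face, $\frac12x^TQx$ equals $-8k\tau\sum_ly_ly_{l+1}$ plus an affine function of $y$. We can therefore choose the selected entries of $p$ so that, up to a constant,
$$F=-3\tau\sum_{l\le Jk}y_l+4k\tau\sum_{l<Jk,\ k\nmid l}(y_l-y_{l+1})^2+8k\tau\sum_{l<Jk,\ k\mid l}y_{l+1}(1-y_l).$$
Let $x^0$ correspond to $y=0$. Make the other entries of $p$ so negative that every vertex outside the face has value above $F(x^0)$.

*The trajectory.* The last two sums vanish exactly at the *prefix states*, where $y=1$ on the first $j$ groups and $y=0$ on the rest, for some $0\le j\le J$. At any other state they contribute at least $4k\tau$. In particular, $\Delta=3k\tau J$.

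One iteration lowers the first term by at most $3k\tau$ and never increases $F$. The method therefore visits only prefix states, in increasing order. It can pass from state $j-1$ to state $j$ only when $B=S_j$. That step has $\Gamma_\tau=3k\tau-2k\tau>0$, so no state before the last is stationary.

By the Cauchy–Schwarz inequality, the expected number of iterations is at least
$$\sum_{j=1}^J\frac1{\mu(S_j)}\ge D^k\sum_{j=1}^J\frac1{\mu_j}\ge rJ^2D^k .$$
This equals the stated bound. For uniform $\mu$, the sum on the left is $J\binom nk$. ∎
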